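\documentclass{article}

\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newcommand{\defeq}{\coloneqq}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\beps}{{\boldsymbol{\epsilon}}}
\newcommand{\bfeta}{{\boldsymbol{\eta}}}

\title{The Codelength of Local Bits-Back Coding via Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Local bits-back coding compresses data with a flow model by injecting Gaussian noise of scale $\sigma$. Ho, Lohn, and Abbeel showed that its expected codelength is within $O(\sigma^2)$ of the length prescribed by the model. Their proof evaluates three expectations separately, two of which diverge as $\sigma \to 0$, using multivariate Taylor expansions and Gaussian moment calculations. We give a proof that evaluates none of them: the expected redundancy extends smoothly to negative $\sigma$, is even, and vanishes at zero. The argument proves the full result with an explicit constant for every $\sigma > 0$, and it carries over to compositions of flows and to non-Gaussian noise.
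\end{abstract}

\section{Introduction}

A generative model prescribes a codelength for each datapoint, and a coding algorithm is judged by how close it comes to that length. For flow models, Ho, Lohn, and Abbeel~\cite{ho} introduced local bits-back coding, which surrounds the flow with a small amount of noise and then recovers the bits spent on that noise. Their main theorem says that noise of scale $\sigma$ changes the expected codelength by only $O(\sigma^2)$.

Its proof reaches this conclusion through a series of cancellations. The codelength is split into three terms. The first is a Gaussian entropy. The second is found by expanding every coordinate of the inverse flow, squaring the expansion, and showing that a sum of Hessian entries against third moments is zero. The third requires an expansion of the prior. When the terms are added, two contributions of order $\log\sigma$ cancel as well.

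We show that these calculations can be skipped. Kept in one piece, the redundancy has no singularity at $\sigma=0$, and it is zero there. Reversing the sign of $\sigma$ has the same effect as reversing the sign of the noise, so the mean redundancy is even in $\sigma$. A smooth even function that vanishes at zero is $O(\sigma^2)$. Section~\ref{sec:proof} turns these remarks into a complete proof using one bound on a scalar second derivative. We then apply the same argument to layer-by-layer coding, and we give examples showing that the bound is attained and that two derivatives of the inverse flow would not suffice.

\section{Preliminaries}

Logarithms are to base 2. We use the Euclidean norm for vectors and the operator norm for the multilinear derivatives $D^k$.

\medskip\noindent\textbf{Flow models}\quad
Let $f:\R^d\to\R^d$ be a differentiable bijection with Jacobian $\bJ(\bx)$ and differentiable inverse $g$. By the chain rule, $Dg(f(\bx))\,\bJ(\bx)=\bI$, so $\bJ(\bx)$ is invertible. Together with a prior density $p$, the flow defines the density
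\begin{align}
p_f(\bx) \defeq p(f(\bx))\,|\det\bJ(\bx)|. \label{eq:flow}
\end{align}
For data stored in small bins of volume $\delta_x$, the target codelength is $-\log(p_f(\bx)\delta_x)$.

\medskip\noindent\textbf{Local bits-back coding}\quad
Given $\sigma>0$, the scheme of~\cite{ho} uses the conditional densities
\begin{align}
\tilde p(\bz|\bx) \defeq \mathcal{N}\big(\bz; f(\bx), \sigma^2\bJ(\bx)\bJ(\bx)^\top\big),
\qquad
\tilde p(\bx|\bz) \defeq \mathcal{N}\big(\bx; g(\bz), \sigma^2\bI\big). \label{eq:noise}
\end{align}
The sender draws $\bz\sim\tilde p(\bz|\bx)$ from auxiliary bits, then encodes $\bx$ with $\tilde p(\bx|\bz)$ and $\bz$ with the prior. The receiver gets the auxiliary bits back. With latent bins of volume $\delta_z$, the net codelength is
\begin{align}
L(\bx,\bz) \defeq \log\big(\tilde p(\bz|\bx)\delta_z\big) - \log\big(\tilde p(\bx|\bz)\delta_x\big) - \log\big(p(\bz)\delta_z\big). \label{eq:L}
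\end{align}
This definition takes the mass of a bin to be density times volume. Both in~\cite{ho} and here, the theorem concerns $L$ and does not address the error of that convention.

\medskip\noindent\textbf{Second differences}\quad
For any $C^2$ function $h:\R\to\R$ and $\sigma>0$,
\begin{align}
|h(\sigma)+h(-\sigma)-2h(0)| = \left|\int_0^\sigma\!\!\int_{-t}^{t} h''(s)\,ds\,dt\right| \le \sigma^2\max_{|s|\le\sigma}|h''(s)|. \label{eq:second}
\end{align}

\section{Codelength via symmetry}

We state the guarantee in Section~\ref{sec:statement} and prove it in Section~\ref{sec:proof}. The later sections are not needed for the proof.

\subsection{The codelength guarantee}\label{sec:statement}

\noindent\textbf{Theorem}\quad
\emph{Suppose that $\log p$ is $C^2$ with $\|D^2\log p\|\le B$, and that $g$ is $C^3$ with $\|D^k g\|\le M_k$ for $k=1,2,3$. Put}
\[
R(\bv)\defeq B\|\bv\|^2+(M_2^2+M_1M_3)(\log e)\|\bv\|^4 .
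\]
\emph{Then for every $\bx\in\R^d$ and every $\sigma>0$,}
\begin{align}
\Big|\,\E_{\bz\sim\tilde p(\bz|\bx)}L(\bx,\bz)+\log\big(p_f(\bx)\delta_x\big)\Big|
\;\le\; \frac{\sigma^2}{2}\,\E_{\beps\sim\mathcal{N}(\mathbf{0},\bI)}R\big(\bJ(\bx)\beps\big). \label{eq:main}
\end{align}

The expectation on the right is finite and independent of $\sigma$, so
\[
\E_\bz L(\bx,\bz) = -\log\big(p_f(\bx)\delta_x\big)+O(\sigma^2).
\]
This is the main result of~\cite[Eq.~(9) and Appendix~A]{ho}. It is stated there for $\log p$ and $g$ with bounded derivatives of all orders, which implies our hypotheses. Ours also admit a Gaussian prior, whose log density has an unbounded gradient.

\subsection{Proof by reflecting the noise}\label{sec:proof}

Fix $\bx$, and let $\by=f(\bx)$ and $\bJ=\bJ(\bx)$. Draw $\beps$ from the standard Gaussian density $\varphi$, and set
\[
\bv=\bJ\beps,\qquad \bz=\by+\sigma\bv,\qquad \bfeta=\frac{g(\bz)-\bx}{\sigma}.
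\]
Then $\bz\sim\tilde p(\bz|\bx)$, and the two densities in \eqref{eq:noise} equal $\sigma^{-d}\varphi(\beps)/|\det\bJ|$ and $\sigma^{-d}\varphi(\bfeta)$. By \eqref{eq:flow} and \eqref{eq:L}, the redundancy $L(\bx,\bz)+\log(p_f(\bx)\delta_x)$ is therefore exactly
\begin{align}
\Delta(\sigma,\beps)\defeq \log p(\by)-\log p(\by+\sigma\bv)+\frac{\log e}{2}\big(\|\bfeta\|^2-\|\beps\|^2\big). \label{eq:delta}
\end{align}
Since $\bx=g(\by)$, the fundamental theorem of calculus removes the division by $\sigma$:
\begin{align}
\bfeta=\int_0^1 Dg(\by+t\sigma\bv)\,\bv\,dt. \label{eq:eta}
\end{align}
This formula defines $\bfeta$, and hence $\Delta$, as a $C^2$ function of $\sigma$ on all of $\R$. It has three consequences.

\begin{enumerate}
\item $\Delta(0,\beps)=0$, because at $\sigma=0$ we have $\bfeta=Dg(\by)\bJ\beps=\beps$.

\item $\Delta(-\sigma,\beps)=\Delta(\sigma,-\beps)$, because negating both $\sigma$ and $\beps$ fixes $\sigma\bv$ and negates $\bfeta$.

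\item $|\Delta''|\le R(\bv)$, where primes denote derivatives in $\sigma$. Indeed, differentiating \eqref{eq:eta} gives $\|\bfeta^{(k)}\|\le M_{k+1}\|\bv\|^{k+1}$ for $k=0,1,2$, and
\[
\Delta''=-D^2\log p(\by+\sigma\bv)[\bv,\bv]+(\log e)\big(\|\bfeta'\|^2+\bfeta^\top\bfeta''\big).
\]
\end{enumerate}
Applying \eqref{eq:second} to $h=\Delta(\cdot,\beps)$ now gives, for every $\beps$,
\begin{align}
|\Delta(\sigma,\beps)+\Delta(\sigma,-\beps)|\le\sigma^2R(\bJ\beps). \label{eq:pair}
\end{align}
Both terms on the left are integrable, since the bounds $B$ and $M_1$ make them grow at most quadratically in $\beps$. They have the same mean, since $-\beps$ is distributed as $\beps$. Taking expectations proves \eqref{eq:main}. \qed

\medskip
Deleting the two prior terms from \eqref{eq:delta} and setting $B=0$, the same lines prove the companion formula~\cite[Eq.~(7)]{ho}:
\[
\E_\bz\big[\log\tilde p(\bz|\bx)-\log\tilde p(\bx|\bz)\big]=-\log|\det\bJ(\bx)|+O(\sigma^2).
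\]

\subsection{Compositions of flows}\label{sec:compose}

The fast algorithms of~\cite{ho} code a flow $f=f_K\circ\cdots\circ f_1$ one layer at a time, with fresh noise in each layer. Their codelength is derived there by induction, which involves averaging each layer's error term over the noise of the earlier layers. The symmetry argument handles all layers together: negating $\sigma$ and all the noise vectors leaves every intermediate latent where it was. The argument also uses no special feature of Gaussian noise beyond its symmetry, smoothness, and finite moments.

To state the result, let $\mathcal{P}^k$ be the class of $C^k$ maps between Euclidean spaces whose derivatives of orders $0,\dots,k$ grow at most polynomially. Assume that every $f_i$ and $f_i^{-1}$ is in $\mathcal{P}^3$ and that $\log p\in\mathcal{P}^2$. Let the noise in layer $i$ have an even density $\varphi_i$ with $\log\varphi_i\in\mathcal{P}^2$ and with all moments finite. Gaussian and logistic noise both qualify. Then, for each $\bx$, the layer-by-layer codelength satisfies
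\begin{align}
\E L=-\log\big(p_f(\bx)\delta_x\big)+O(\sigma^2)\qquad\text{as }\sigma\to0. \label{eq:compose}
\end{align}
Appendix~\ref{sec:details} specifies the scheme and gives the proof, including coupling and autoregressive layers.

\section{Examples}

We consider two questions about the theorem: (1)~whether the bound \eqref{eq:main} can be attained, and (2)~whether the assumption on the third derivative can be dropped. Both examples use a standard Gaussian prior.

\medskip\noindent\textbf{Tightness}\quad
Let $f$ be the identity. Then $\bfeta=\beps$, and \eqref{eq:delta} gives
\[
\E\Delta=\frac{\log e}{2}\,\E\big[\|\bx+\sigma\beps\|^2-\|\bx\|^2\big]=\frac{\log e}{2}\,d\sigma^2.
\]
With $B=\log e$ and $M_2=M_3=0$, this equals the right side of \eqref{eq:main} for every $\bx$ and $\sigma$.

\medskip\noindent\textbf{Effect of smoothness}\quad
Let $d=1$ and $g(z)=z+z|z|^{3/2}/(1+z^2)$. The second summand is increasing and $C^2$, and its first two derivatives tend to zero at infinity. Thus $g$ is the inverse of a flow, with $M_1$ and $M_2$ finite. At $x=0$ we have $y=0$ and $J=1$, so
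\[
\eta=\epsilon\left(1+\frac{|\sigma\epsilon|^{3/2}}{1+\sigma^2\epsilon^2}\right).
\]
The prior is largest at $0$, so its contribution to \eqref{eq:delta} is nonnegative. For $0<\sigma\le1$ it follows that
\[
\E\Delta\ge\sigma^{3/2}(\log e)\,\E\frac{|\epsilon|^{7/2}}{1+\epsilon^2},
\]
which is not $O(\sigma^2)$. Two bounded derivatives of $g$ are therefore not enough.

\section{Related work}

The coding scheme, the $O(\sigma^2)$ guarantee, and the substitution $\bz=\by+\sigma\bJ\beps$ are taken from Ho, Lohn, and Abbeel~\cite{ho}. They credit concurrent work of Gritsenko, Snoek, and Salimans~\cite{gritsenko} with the same conditional densities and analysis. Theirs is the closest argument to ours and the simplest earlier proof of this rate that we know. Symmetry underlies it too, through the vanishing of first and third moments in two separate expansions. We apply symmetry once, to the unexpanded redundancy. This removes the entropy formula, both multivariate expansions, the moment identities, and the need to square and integrate Taylor remainders.

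Other work studies the zero-noise limit of variational autoencoders (VAEs). Yu~\cite[Section~3.3]{yu} uses the densities \eqref{eq:noise} with a Gaussian prior and observes that the difference quotient $\bfeta$ tends to $\beps$, which identifies the limit but gives no rate. Nielsen et al.~\cite{nielsen} recover the flow likelihood by a formal calculation with Dirac deltas, also without a rate. Reizinger et al.~\cite{reizinger} treat encoders with diagonal covariance, for which the limit acquires an extra term. In compression, Zhang et al.~\cite{zhang} approach the flow codelength with a different coder based on uniform distributions, so their estimates concern a different quantity from \eqref{eq:L}.

The tools we use are standard. Dinh, Krueger, and Bengio~\cite[Appendix~C]{dinh} wrote the VAE objective in terms of standardized encoder noise and a standardized reconstruction error, as we do in \eqref{eq:delta}. Formula \eqref{eq:eta} is the usual proof of Hadamard's lemma. Pairing $\beps$ with $-\beps$ is the method of antithetic variates~\cite{hammersley}, which Goodman, Lin, and Morzfeld~\cite{goodman} used to cancel the leading odd term in a small-noise analysis of importance samplers. Our contribution is to combine these tools into a direct proof of the codelength guarantee.

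\section{Conclusion}

The expected redundancy of local bits-back coding is quadratic in the noise scale because it is an even, regular function of that scale which vanishes at zero. Checking this takes one integral formula and one derivative bound. The resulting proof gives an explicit constant and extends to the layer-by-layer algorithms.

\appendix

\section{Details on compositions of flows}\label{sec:details}

We prove \eqref{eq:compose} under the assumptions of Section~\ref{sec:compose}. Write $g_i=f_i^{-1}$ and $\bJ_i=Df_i$.

\medskip\noindent\textbf{The scheme}\quad
Layer $i$ acts on a set $S_i$ of coordinates and leaves the others unchanged. Local bits-back coding is applied to the coordinates in $S_i$, conditionally on the rest. For a general layer, $S_i$ contains all coordinates, and for a coupling layer it contains half of them. The autoregressive algorithm of~\cite{ho} consists of $d$ such layers, acting on $\{d\},\dots,\{1\}$ in turn.

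Draw independent vectors $\beps_i\sim\varphi_i$ in $\R^{S_i}$, regarded as a subspace of $\R^d$. Starting from $\bz_0=\bx$, define for every real $\sigma$
\begin{align*}
\bv_i&=\bJ_i(\bz_{i-1})\beps_i, &
\bz_i&=f_i(\bz_{i-1})+\sigma\bv_i, &
\bfeta_i&=\int_0^1Dg_i\big(f_i(\bz_{i-1})+t\sigma\bv_i\big)\bv_i\,dt.
\end{align*}
As in \eqref{eq:eta}, $\sigma\bfeta_i=g_i(\bz_i)-\bz_{i-1}$. The rows of $\bJ_i$ and $Dg_i$ outside $S_i$ are the corresponding rows of the identity. Hence $\bv_i,\bfeta_i\in\R^{S_i}$, and $\det\bJ_i$ equals the determinant of its $S_i\times S_i$ block. For $\sigma>0$, the densities with which layer $i$ decodes its output and encodes its input are thus
\[
\frac{\sigma^{-|S_i|}\varphi_i(\beps_i)}{|\det\bJ_i(\bz_{i-1})|}
\qquad\text{and}\qquad
\sigma^{-|S_i|}\varphi_i(\bfeta_i).
\]
Finally, $\bz_K$ is encoded with the prior. Every latent coordinate that is decoded is later encoded once, so all bin volumes cancel except $\delta_x$. The net codelength is
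\begin{align}
L=-\log p(\bz_K)-\log\delta_x+\sum_{i=1}^K\Big(\log\varphi_i(\beps_i)-\log\varphi_i(\bfeta_i)-\log|\det\bJ_i(\bz_{i-1})|\Big). \label{eq:layers}
\end{align}

\noindent\textbf{The proof}\quad
Let $\beps=(\beps_1,\dots,\beps_K)$, and use \eqref{eq:layers} to define $\Delta(\sigma,\beps)=L+\log(p_f(\bx)\delta_x)$ for all real $\sigma$. We check the counterparts of the three properties in Section~\ref{sec:proof}.

\begin{enumerate}
\item At $\sigma=0$ we have $\bz_i=f_i(\bz_{i-1})$ and $\bfeta_i=\beps_i$. The chain rule then gives $\Delta(0,\beps)=0$.

\item By induction on $i$, negating $\sigma$ and $\beps$ fixes $\bz_i$ and negates $\bv_i$ and $\bfeta_i$. Each $\varphi_i$ is even, so $\Delta(-\sigma,\beps)=\Delta(\sigma,-\beps)$.

\item The class $\mathcal{P}^k$ is closed under sums, products, compositions, and integration of one variable over $[0,1]$. Since $f_i$, $\bJ_i$, and $Dg_i$ are in $\mathcal{P}^2$, so are $\bv_i$, $\bz_i$, and $\bfeta_i$ as functions of $(\sigma,\beps)$.

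For the determinants, put $a=\det\bJ_i$. Both $a$ and $1/a=(\det Dg_i)\circ f_i$ are in $\mathcal{P}^2$. From $\big|\ln|a|\big|\le|a|+1/|a|$ and $\nabla\ln|a|=\nabla a/a\in\mathcal{P}^1$, we get $\ln|a|\in\mathcal{P}^2$.

Therefore $\Delta\in\mathcal{P}^2$. In particular, there is a polynomial $Q$ such that $|\Delta|$ and $|\Delta''|$ are at most $Q(\|\beps\|)$ whenever $|\sigma|\le1$.
\end{enumerate}

For $0<\sigma\le1$, inequality \eqref{eq:second} now gives
\[
|\Delta(\sigma,\beps)+\Delta(\sigma,-\beps)|\le\sigma^2Q(\|\beps\|).
\]
Since $\beps$ is symmetric and has finite moments of all orders, $|\E\Delta|\le\tfrac12\sigma^2\,\E Q(\|\beps\|)$, which proves \eqref{eq:compose}. \qed

\end{document}
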